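\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\Th}{\boldsymbol{\theta}}
\newcommand{\Be}{\boldsymbol{\beta}}
\newcommand{\Et}{\boldsymbol{\eta}}
\newcommand{\Ze}{\boldsymbol{\zeta}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
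\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{A Short Proof of Parameter Recovery\\ for Sparse Linear Isotonic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sparse linear isotonic model (SLIM), the mean response is a sparse linear combination of unknown monotone transformations of the predictors. Chen and Banerjee proved that a Dantzig selector built from Kendall's tau recovers the coefficients of this model, by first establishing a restricted eigenvalue (RE) condition for a random matrix. In this paper, we give a short self-contained proof that has no RE step. It uses one concentration bound for angles and the triangle inequality, in the manner of Cai, Liu and Luo. For the same estimator and tuning parameter, it halves the error bound, lowers the failure probability and removes the condition on the sample size. As separate complements, we prove the RE theorem of Chen and Banerjee without its sign sub-Gaussian hypothesis, and their projection formula without Lagrange multipliers.
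\end{abstract}

\section{Introduction}
\label{sec:intro}
Sparse linear models can be fitted from far fewer samples than predictors, for instance by the Dantzig selector \cite{cata07}. The linear relation, however, may hold only after each predictor has been put on a suitable, unknown scale. To allow for this, Chen and Banerjee \cite{chba17} introduced \emph{sparse linear isotonic models} (SLIMs), in which the response $y \in \R$ and the predictors $\x \in \R^p$ satisfy
\begin{equation}
\label{eq:slim}
\E[y \mid \x] = \langle \tilde{\Th}, \tilde{\x} \rangle ~, \qquad \tilde{\x} = \f(\x) = [f_1(x_1), \ldots, f_p(x_p)]^T ~.
\end{equation}
The $f_j$ are unknown increasing functions, and $\tilde{\Th}$ has at most $s$ nonzero entries. Their main theorem \cite[Theorem 2]{chba17} states that a rank-based estimator, the \emph{Kendall's tau Dantzig selector} (KDS), recovers a normalized $\tilde{\Th}$ from $n$ samples with error $O(s\sqrt{\log p / n})$.

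Most of their statistical analysis goes into a \emph{restricted eigenvalue} (RE) condition for the estimated correlation matrix. They prove it once for $n \gtrsim s^2 \log p$, and again for $n \gtrsim s \log p$ under an extra \emph{sign sub-Gaussian} hypothesis. The second proof rests on a restricted spectral norm bound of \cite{hali17}. Each of the two gives a version of the recovery theorem.

We show that neither is needed. The estimate that makes the true parameter feasible uses only its $L_1$ norm. It therefore applies equally to the KDS solution, whose $L_1$ norm is no larger. This second application replaces the estimated matrix by the population matrix, which is positive definite by assumption.

The resulting proof has three advantages. First, it covers both versions of the recovery theorem at once, with better constants and for every $n \geq 2$. Second, it treats $y$ as one more coordinate, so that a single lemma handles all the rank correlations. Third, it is complete: we also prove the facts about Kendall's tau that \cite{chba17} quote from the literature.

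Throughout, $n \geq 2$, $p \geq 2$ and $s \geq 1$ are integers (for $p = 1$ the probability bounds of \cite{chba17} are vacuous). Vectors and matrices are bold, $\e_i$ is the $i$th coordinate vector, $\sign$ acts entrywise, and $\circ$ is the entrywise product. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_{\max}$ is the largest absolute entry. Section \ref{sec:rel} discusses earlier work, and Section \ref{sec:alg} recalls the estimator. The whole proof of the main theorem is in Section \ref{sec:main}. Sections \ref{sec:re} and \ref{sec:proj} treat the other two theorems of \cite{chba17} and play no part in that proof. Section \ref{sec:conc} concludes.

\section{Related Work}
\label{sec:rel}
The analysis of the Dantzig selector through an RE condition is due to \cite{birt09}. The device we use in its place is not new. Passing to the population matrix by means of the $L_1$ norm of the solution is a key step in the analysis of CLIME by Cai, Liu and Luo \cite{call11}, and of the linear programming discriminant by Cai and Liu \cite{cali11}. These are the closest precedents of our argument. Our observation is that the tuning parameter of \cite{chba17} is already large enough for this step. The relation between Kendall's tau and correlation goes back to Sheppard's formula in the Gaussian case, and was proved for elliptical laws in \cite{lims03}. It was combined with Hoeffding's inequality \cite{hoef63} to give entrywise bounds in \cite{lhyl12,hali14}, and Lemma \ref{lem:angle} is a version of those bounds. Other rank-based regression estimators, for Gaussian copulas, are studied in \cite{cazh15,zhao26}.

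Regarding the RE condition, Barber and Kolar \cite{bako18} showed that the relevant sign vector is sub-Gaussian at the scale of the condition number, and deduced sparse spectral norm bounds with no sign sub-Gaussian hypothesis. See also \cite{zove26}, and \cite{mizh14} for Gaussian copulas. To reach the explicit sample size in \cite{chba17}, we use a sharper sub-Gaussian bound. It is a special case of the Gaussian H\"older inequality of Chen, Dafnis and Paouris \cite{chdp15}, which has also been applied to sums of signs in \cite{kawa26}. The expansion of the sine transform and the use of Schur products follow \cite{wezh16,hali17}. The sampling argument is Maurey's, in the form used in \cite{oliv16} and \cite[Lemma 5]{chba17}. Projection onto the intersection of a cone and a ball is treated in \cite[Theorem 7.1]{babw18}.

\section{Overview of the Estimator}
\label{sec:alg}
Let $(\x_1, y_1), \ldots, (\x_n, y_n)$ be i.i.d. copies of $(\x, y)$, and put $x_{k,p+1} = y_k$. For $1 \leq i, j \leq p+1$, the sample Kendall's tau is
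\[
\hat{t}_{ij} = \binom{n}{2}^{-1} \sum_{k < l} \sign\big( (x_{ki} - x_{li})(x_{kj} - x_{lj}) \big) ~.
\]
Set $\hat{\Sg} = [\sin(\frac{\pi}{2} \hat{t}_{ij})]_{i,j \leq p}$ and $\hat{\Be} = [\sin(\frac{\pi}{2} \hat{t}_{i,p+1})]_{i \leq p}$. Given a tuning parameter $\gamma_n$, the KDS is
\begin{equation}
\label{eq:kds}
\check{\Th} \in \argmin_{\Th \in \R^p} \ \|\Th\|_1 \quad \text{s.t.} \quad \|\hat{\Sg} \Th - \hat{\Be}\|_\infty \leq \gamma_n ~.
\end{equation}

It is convenient to work with the \emph{sample angles} $\hat{\alpha}_{ij} = \frac{\pi}{2}(1 - \hat{t}_{ij})$, whose cosines are the entries of $\hat{\Sg}$ and $\hat{\Be}$. When there are no ties, $\hat{\alpha}_{ij}$ is $\pi$ times the fraction of pairs $k < l$ that are \emph{discordant}, meaning that coordinates $i$ and $j$ order them oppositely. Strictly increasing transformations preserve order, so in the analysis we may compute the sample angles from the hidden data $(\tilde{\x}_k, y_k)$.

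\section{Theoretical Analysis}
\label{sec:analysis}

\subsection{Estimating $\tilde{\Th}$}
\label{sec:main}
We begin with the distributions and assumptions used in \cite{chba17}.

\begin{defn}[Elliptical and transelliptical distributions]
A random vector is \emph{elliptical} if it is distributed as $\boldsymbol{\mu} + \xi \bA \bu$, where $\bA$ has full column rank, $\bu$ is uniform on the unit sphere, and $\xi \geq 0$ is independent of $\bu$. We write $\x \sim TE(\tilde{\Sg}, \xi, \f)$ if the $f_j$ are strictly increasing and $\f(\x)$ has such a representation in which $\boldsymbol{\mu} = \mathbf{0}$, $\P(\xi = 0) = 0$, and $\tilde{\Sg} = \bA \bA^T$ has unit diagonal.
\end{defn}

\begin{itemize}
\item[(\textbf{A1})] $\x \sim TE(\tilde{\Sg}, \xi, \f)$ and $\E[\xi^2] = p$.
\item[(\textbf{A2})] $\lambda = \lambda_{\min}(\tilde{\Sg}) > 0$.
\item[(\textbf{A3})] The vector $(\tilde{\x}, y)$ is elliptical.
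\end{itemize}
Under (\textbf{A1}) and (\textbf{A2}), $\tilde{\x}$ has mean zero and covariance $\tilde{\Sg}$. It has no atoms, because $\bA$ is invertible, $\xi > 0$ almost surely and $p \geq 2$. The unit diagonal gives $\lambda \leq 1$. The target of KDS is $\Th^* = \tilde{\Th} / \sigma_y$, where $\sigma_y^2 = \Var[y] > 0$.

The first lemma is Hoeffding's bound for $U$-statistics \cite{hoef63}, with his proof.

\begin{lemm}
\label{lem:ustat}
Let $\w_1, \ldots, \w_n$ be i.i.d., and let $U$ be the average of a bounded symmetric kernel $h(\w_k, \w_l)$ over $k < l$. Let $V, \delta > 0$, and suppose that $\E e^{t(h - \E h)} \leq e^{V t^2}$ for $t = \delta / (2V)$. Then
\[
\P(U - \E h \geq \delta) \leq \exp\left( - \frac{n \delta^2}{12 V} \right) ~.
\]
If $h$ takes values in an interval of length $b$, the hypothesis holds with $V = b^2/8$.
\end{lemm}
\begin{proof}
Let $N = \lfloor n/2 \rfloor \geq n/3$. The statistic $U$ is the average, over all choices of $N$ disjoint pairs, of the mean of $h$ on those pairs. Disjoint pairs are independent, so convexity gives $\E e^{tN(U - \E h)} \leq e^{N V t^2}$. By Markov's inequality, the probability is at most $e^{-N\delta^2/(4V)}$. For the last claim, the second derivative of $\log \E e^{th}$ is the variance of $h$ under a tilted law, which is at most $b^2/4$.
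\end{proof}

The next lemma shows that the sample angles estimate actual angles. From now on, let
\[
\epsilon = \frac{5\pi}{2} \sqrt{\frac{\log p}{n}} ~.
\]

\begin{lemm}
\label{lem:angle}
Let $\w = \boldsymbol{\mu} + \bB \Ze$ have at most $p+1$ coordinates, where the law of $\Ze$ is orthogonally invariant and has no atoms. Suppose that the rows of $\bB$ are nonzero, and let $\alpha_{ij} \in [0, \pi]$ be the angle between rows $i$ and $j$. With probability at least $1 - 2/p^2$, the sample angles of $n$ independent copies of $\w$ satisfy $|\hat{\alpha}_{ij} - \alpha_{ij}| \leq \epsilon$ for all $i, j$.
\end{lemm}
\begin{proof}
Let primes denote independent copies. The vector $\Ze - \Ze'$ is orthogonally invariant and almost surely nonzero, so its direction is uniform. Hence, for a standard Gaussian vector $\g$,
\begin{equation}
\label{eq:sign}
\sign(\w - \w') \ \overset{d}{=} \ \sign(\bB \g) ~.
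\end{equation}
In particular there are almost surely no ties, and $\hat{\alpha}_{ii} = \alpha_{ii} = 0$. Projecting $\g$ onto a plane containing rows $i$ and $j$ shows that the hyperplane $\g^\perp$ separates them with probability $\alpha_{ij}/\pi$. Thus $\hat{\alpha}_{ij}$ is a $U$-statistic with mean $\alpha_{ij}$, whose kernel $h$ takes the values $0$ and $\pi$. Apply Lemma \ref{lem:ustat} to $\pm h$ with $V = \pi^2/8$ and $\delta = \epsilon$. Summing over $i < j$ bounds the failure probability by $p(p+1)\, p^{-25/6} \leq 2/p^2$.
\end{proof}

We can now prove the recovery guarantee.

\begin{theo}
\label{thm:main}
Assume \eqref{eq:slim} and (\textbf{A1})--(\textbf{A3}), let $\tilde{\Th}$ be $s$-sparse, and set $\gamma_n = \frac{5\pi}{\sqrt{\lambda}} \sqrt{\frac{s \log p}{n}}$. For every $n \geq 2$, with probability at least $1 - 2/p^2$, the program \eqref{eq:kds} is feasible and each of its solutions satisfies
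\[
\left\| \check{\Th} - \frac{\tilde{\Th}}{\sigma_y} \right\|_2 \leq \frac{20 \pi}{\lambda^{3/2}} \sqrt{\frac{s^2 \log p}{n}} ~.
\]
\end{theo}
\begin{proof}
By \eqref{eq:slim}, $\E[y \tilde{\x}] = \tilde{\Sg} \tilde{\Th}$, so the vector of correlations between $\tilde{\x}$ and $y$ is $\tilde{\Sg} \Th^*$. Also $\sigma_y^2 \geq \Var[\E[y \mid \x]] \geq \lambda \|\tilde{\Th}\|_2^2$, so $\|\Th^*\|_1 \leq \sqrt{s/\lambda}$.

By (\textbf{A3}), we may write $(\tilde{\x}, y) = \boldsymbol{\mu} + \bB \Ze$ with $\Ze$ orthogonally invariant. Since $\tilde{\x}$ has no atoms and has finite variance, the same is true of $\Ze$. The covariance of $(\tilde{\x}, y)$ is then a positive multiple of $\bB \bB^T$. Hence the rows of $\bB$ are nonzero, and the correlations are the numbers $\cos \alpha_{ij}$. As the cosine is $1$-Lipschitz, on the event of Lemma \ref{lem:angle} we have $\|\hat{\Sg} - \tilde{\Sg}\|_{\max} \leq \epsilon$ and $\|\hat{\Be} - \tilde{\Sg} \Th^*\|_\infty \leq \epsilon$. Therefore \emph{every} $\Th$ with $\|\Th\|_1 \leq \|\Th^*\|_1$ satisfies
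\begin{equation}
\label{eq:key}
\big\| (\hat{\Sg} \Th - \hat{\Be}) - \tilde{\Sg} (\Th - \Th^*) \big\|_\infty \leq \epsilon \, (\|\Th\|_1 + 1) \leq 2 \epsilon \sqrt{s/\lambda} = \gamma_n ~.
\end{equation}

Taking $\Th = \Th^*$ in \eqref{eq:key} shows that $\Th^*$ is feasible, so $\|\check{\Th}\|_1 \leq \|\Th^*\|_1$. We may therefore also take $\Th = \check{\Th}$. Since $\check{\Th}$ is feasible, the error $\z = \check{\Th} - \Th^*$ satisfies $\|\tilde{\Sg} \z\|_\infty \leq 2 \gamma_n$.

Let $S$ be the support of $\Th^*$. As in \cite{cata07}, the inequality $\|\Th^* + \z\|_1 \leq \|\Th^*\|_1$ gives $\|\z_{S^c}\|_1 \leq \|\z_S\|_1$, and so $\|\z\|_1 \leq 2 \sqrt{s} \|\z\|_2$. It follows that
\[
\lambda \|\z\|_2^2 \leq \z^T \tilde{\Sg} \z \leq 2 \gamma_n \|\z\|_1 \leq 4 \gamma_n \sqrt{s} \, \|\z\|_2 ~.
\]
Thus $\|\z\|_2 \leq 4 \gamma_n \sqrt{s} / \lambda$, which is the stated bound.
\end{proof}

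\noindent\textbf{Remark:} Theorem 2 of \cite{chba17} has the same distributional assumptions and the same $\gamma_n$. It requires $n \geq (24\pi/\lambda)^2 s^2 \log p$, and gives the constant $40\pi$ with probability $1 - 2/p - p^{-2.5}$. Theorem \ref{thm:main} implies it, as well as the variant for sign sub-Gaussian $\x$ and $n \gtrsim s \log p$ described there. The rate is unchanged: for fixed $\lambda$, the bound tends to zero only when $n / (s^2 \log p) \to \infty$.

\subsection{The RE Condition}
\label{sec:re}
Although recovery no longer depends on it, the RE condition of \cite[Theorem 1]{chba17} is useful for other estimators, so we give a direct proof. In this subsection we assume only that $\x \sim TE(\tilde{\Sg}, \xi, \f)$ and $\lambda > 0$. Let $\Lambda = \|\tilde{\Sg}\|_2 \geq 1$, $\Et = \sign(\x - \x')$ and $\bT = [t_{ij}] = \E[\Et \Et^T]$. Lemma \ref{lem:angle} applies to $\tilde{\x}$, with $\cos \alpha_{ij} = \tilde{\sigma}_{ij}$ and $t_{ij} = 1 - \frac{2}{\pi} \alpha_{ij} = \frac{2}{\pi} \arcsin \tilde{\sigma}_{ij}$. By \eqref{eq:sign}, $\Et$ is distributed as the sign of an $\mathcal{N}(\mathbf{0}, \tilde{\Sg})$ vector.

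\begin{theo}
\label{thm:re}
If $n \geq 10^5 (\Lambda/\lambda)^2 s \log p$, then with probability at least $1 - 3/p^2$ we have $\bv^T \hat{\Sg} \bv \geq \lambda/2$ for all unit vectors $\bv$ with $\|\bv\|_1 \leq 2\sqrt{s}$.
\end{theo}

The following case of the inequality of \cite{chdp15} takes the place of the sign sub-Gaussian hypothesis.

\begin{lemm}
\label{lem:subg}
For every $\bv \in \R^p$, $\E e^{\langle \bv, \Et \rangle} \leq e^{\Lambda \|\bv\|_2^2/2}$. If $\|\bv\|_2 = 1$, then $\E e^{\langle \bv, \Et \rangle^2/(4\Lambda)} \leq \sqrt{2}$.
\end{lemm}
\begin{proof}
Let $W$ be a Brownian motion with covariance $\tilde{\Sg}$, and let $M_i(t)$ be the conditional expectation of $\exp(\Lambda v_i \sign W_i(1))$ given the path up to time $t$. This martingale is bounded above and away from zero. For $t < 1$ it is a smooth function of $t$ and $W_i(t)$ alone, so $dM_i = M_i r_i \, dW_i$ for a continuous process $r_i$. By It\^o's formula, the drift of $Q = \prod_i M_i^{1/\Lambda}$ is
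\[
\frac{Q}{2\Lambda^2} \left( \mathbf{r}^T \tilde{\Sg} \mathbf{r} - \Lambda \|\mathbf{r}\|_2^2 \right) \leq 0 ~.
\]
So $Q$ is a bounded supermartingale, and
\[
\E e^{\langle \bv, \Et \rangle} = \E Q(1) \leq Q(0) = \prod_i \cosh(\Lambda v_i)^{1/\Lambda} \leq e^{\Lambda \|\bv\|_2^2/2} ~.
\]
For a unit vector $\bv$ and an independent $G \sim \mathcal{N}(0,1)$, this gives $\E e^{\langle \bv, \Et \rangle^2/(4\Lambda)} = \E e^{G \langle \bv, \Et \rangle/\sqrt{2\Lambda}} \leq \E e^{G^2/4} = \sqrt{2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:re}]
Let $\bL = [(\hat{t}_{ij} - t_{ij}) \sin \alpha_{ij}]_{i,j \leq p}$, which has zero diagonal. On the event of Lemma \ref{lem:angle}, Taylor's formula for the cosine gives $\|\hat{\Sg} - \tilde{\Sg} - \frac{\pi}{2} \bL\|_{\max} \leq \epsilon^2/2$. For $\bv$ as in the theorem, it follows that
\begin{equation}
\label{eq:taylor}
\bv^T \hat{\Sg} \bv \geq \lambda - 2 s \epsilon^2 + \tfrac{\pi}{2} \bv^T \bL \bv \geq 0.99 \lambda + \tfrac{\pi}{2} \bv^T \bL \bv ~.
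\end{equation}

We first bound $\ba^T \bL \ba$ for a fixed unit vector $\ba$. The power series of $1 - \sqrt{1 - x^2}$ on $[-1,1]$ has nonnegative coefficients. By the Schur product theorem, $\bK = [1 - \sin \alpha_{ij}]$ is therefore positive semidefinite, say $\bK = \sum_k \bc_k \bc_k^T$. Then $\ba^T \bL \ba = U - \E h$, where $U$ is the $U$-statistic with kernel
\[
h = h_1 - h_2 ~, \qquad h_1 = \langle \ba, \Et \rangle^2 ~, \qquad h_2 = \sum_k \langle \ba \circ \bc_k, \Et \rangle^2 ~.
\]
Since $\bK$ has unit diagonal, $\sum_k \|\ba \circ \bc_k\|_2^2 = 1$. Lemma \ref{lem:subg} and convexity thus give $\E e^{h_i/(4\Lambda)} \leq \sqrt{2}$ for $i = 1, 2$. As $|h| \leq \max\{h_1, h_2\}$, we get $\E [e^{|h|/(4\Lambda)} - 1] \leq 2(\sqrt{2} - 1) < 7/8$. For $|t| \leq 1/(4\Lambda)$, comparing power series yields
\[
\E e^{th} \leq 1 + t\, \E h + (4 \Lambda t)^2 \, \E [e^{|h|/(4\Lambda)} - 1] \leq \exp( t\, \E h + 14 \Lambda^2 t^2 ) ~.
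\]
Apply Lemma \ref{lem:ustat} to $-h$ with $V = 14 \Lambda^2$ and $\delta = \lambda/7$, noting that $\delta/(2V) \leq 1/(4\Lambda)$. By homogeneity, for each fixed $\ba \in \R^p$ the inequality
\begin{equation}
\label{eq:fixed}
\ba^T \bL \ba \geq - \delta \|\ba\|_2^2
\end{equation}
fails with probability at most $\exp(-n \lambda^2/(8232 \Lambda^2)) \leq p^{-12 s}$.

Let $m = 4s + 1$. There are at most $(2p)^m \leq p^{10 s}$ sums of $m$ signed coordinate vectors, so with probability at least $1 - p^{-2}$ they all satisfy \eqref{eq:fixed}. Fix a sample in this event. Given $\bv$, let $\ba$ be a sum of $m$ independent vectors, each equal to $\sign(v_i) \e_i$ with probability $|v_i|/\|\bv\|_1$. Averaging \eqref{eq:fixed} over $\ba$, and using the zero diagonal of $\bL$, we obtain
\[
\frac{m(m-1)}{\|\bv\|_1^2} \, \bv^T \bL \bv \geq - \delta \left( \frac{m(m-1)}{\|\bv\|_1^2} + m \right) ~.
\]
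Since $\|\bv\|_1^2 \leq m - 1$, this gives $\bv^T \bL \bv \geq -2\delta$. By \eqref{eq:taylor}, $\bv^T \hat{\Sg} \bv \geq (0.99 - \pi/7) \lambda > \lambda/2$.
\end{proof}

The sample size in \cite[Theorem 1]{chba17} is expressed through the sign sub-Gaussian constant $\kappa$. That condition requires, for some $t_0 > 0$, that
\begin{equation}
\label{eq:ssg}
\E \exp\left\{ t \left( \langle \bv, \Et \rangle^2 - \bv^T \bT \bv \right) \right\} \leq \exp\left( \kappa \|\bT\|_2^2 \, t^2 \right) \quad \text{whenever } \|\bv\|_2 = 1, \ |t| < t_0 ~.
\end{equation}
The next lemma serves only to compare the numerical constants of the two theorems.

\begin{lemm}
\label{lem:kappa}
If \eqref{eq:ssg} holds, then $\kappa \geq \lambda/38$.
\end{lemm}
\begin{proof}
Let $\tau = \|\bT\|_2$ and $D = 2 \kappa \tau^2$. Expanding \eqref{eq:ssg} at $t = 0$ gives $\Var[\langle \bv, \Et \rangle^2] \leq D$ for all unit $\bv$. The choice $\bv = (\e_1 + \e_2)/\sqrt{2}$ shows that $D \geq 1 - t_{12}^2 \geq 1 - |\tilde{\sigma}_{12}| \geq \lambda$. The arcsine series and the Schur product theorem give $\bT \succeq \frac{2}{\pi} \tilde{\Sg}$, so $\tau \geq 2\Lambda/\pi$.

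Now let $Y = \langle \bv, \Et \rangle$ for a top unit eigenvector $\bv$ of $\bT$, so that $\E Y^2 = \tau$. As in \cite{bako18}, represent $\Et$ as the sign of $(\tilde{\Sg} - \lambda \mathbf{I})^{1/2} \g + \sqrt{\lambda}\, \g'$, with $\g, \g'$ independent standard Gaussian vectors. Given $\g$, the signs are independent, so $\Var[Y \mid \g] \leq 1$. The map $x \mapsto \E \sign(x + \sqrt{\lambda}\, g'_1)$ is odd and $\sqrt{2/(\pi \lambda)}$-Lipschitz. Hence $F(\g) = \E[Y \mid \g]$ is odd, and $\|\nabla F\|_2^2 \leq 2\Lambda/(\pi \lambda) \leq \tau/\lambda$.

Put $\rho = \P(F^2 < \tau/4)$, and let $H$ be $F$ clipped at $\pm \sqrt{\tau}/2$. The Gaussian Poincar\'e inequality, $\Var[H] \leq \E \|\nabla H\|_2^2$ for Lipschitz $H$, gives $(1 - \rho) \tau/4 \leq \rho \tau/\lambda$. So $\rho \geq \lambda/5$. When $F^2 < \tau/4$ we have $\E[Y^2 \mid \g] \leq \tau/4 + 1$, and therefore
\[
D \geq \Var\big[ \E[Y^2 \mid \g] \big] \geq \tfrac{\lambda}{5} \max\{ 3\tau/4 - 1, 0 \}^2 ~.
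\]
Together with $D \geq \lambda$, this yields $3\tau/4 \leq (1 + \sqrt{5}) \sqrt{D/\lambda}$. Thus $\kappa \geq 9 \lambda / (32 (1 + \sqrt{5})^2) > \lambda/38$.
\end{proof}

\noindent\textbf{Remark:} The hypotheses of \cite[Theorem 1]{chba17} include \eqref{eq:ssg} and $n \geq 40960 \pi^4 \kappa \Lambda^2 \lambda^{-3} s \log p$. Since $40960 \pi^4/38 > 10^5$, they imply the hypothesis of Theorem \ref{thm:re}. The conclusion there has probability $1 - 2/p - 1/p^2 \leq 1 - 3/p^2$. It concerns unit vectors with $\|\Th^* + \bv\|_1 \leq \|\Th^*\|_1$ for an $s$-sparse $\Th^*$, and these satisfy $\|\bv\|_1 \leq 2\sqrt{s}$. So Theorem \ref{thm:re} contains that result, constants included.

\subsection{Estimating the Transformations}
\label{sec:proj}
To estimate the $f_j$, the algorithm of \cite{chba17} repeatedly projects onto the intersection of a closed monotone cone $\cM \subseteq \R^n$, the hyperplane $\cL = \mathbf{1}^\perp$, and the ball $\cB$ of radius $\sqrt{n}$ about the origin. Its formula for this projection \cite[Theorem 3]{chba17} can be checked directly. Recall that a point $\bc$ of a closed convex set is the projection of $\z$ exactly when $\langle \z - \bc, \bv - \bc \rangle \leq 0$ for all $\bv$ in the set.

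\begin{theo}
If $\cM$ is a closed convex cone containing $\pm \mathbf{1}$, then $P_{\cM \cap \cL \cap \cB}(\z) = P_{\cB}(P_{\cL}(P_{\cM}(\z)))$ for all $\z$.
\end{theo}
\begin{proof}
Let $\ba = P_{\cM}(\z)$, $\bb = P_{\cL}(\ba)$ and $\bc = P_{\cB}(\bb)$. The last two steps add a multiple of $\mathbf{1}$ and rescale by a positive factor, so $\bc$ lies in $\cM \cap \cL \cap \cB$ and in the span of $\ba$ and $\mathbf{1}$. Because $\cM$ is a cone, $\langle \z - \ba, \ba \rangle = 0$ and $\langle \z - \ba, \bv \rangle \leq 0$ for $\bv \in \cM$. In particular $\z - \ba$ is orthogonal to $\mathbf{1}$, and hence to $\bc$. For $\bv \in \cM \cap \cL \cap \cB$, write
\[
\langle \z - \bc, \bv - \bc \rangle = \langle \z - \ba, \bv \rangle + \langle \ba - \bb, \bv - \bc \rangle + \langle \bb - \bc, \bv - \bc \rangle ~.
\]
The first term is nonpositive since $\bv \in \cM$, the second vanishes since $\bv - \bc \in \cL$, and the third is nonpositive since $\bv \in \cB$.
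\end{proof}

\section{Conclusions}
\label{sec:conc}
We have shown that the recovery guarantee for SLIMs follows from the concentration of the sample angles and from the single estimate \eqref{eq:key}, used once at the true parameter and once at the solution. No spectral property of the estimated correlation matrix is involved, which is why the conditions on the sample size and on the sign vector disappear. Where the RE condition is wanted for its own sake, it holds for every nondegenerate transelliptical design with $O((\Lambda/\lambda)^2 s \log p)$ samples.

\end{document}
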